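\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\cw}[1]{\mathbf{#1}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\glo}{\underline{\gamma}}
\newcommand{\gup}{\overline{\gamma}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}

\title{The Weight Spectrum of Binary Linear Codes That Achieve Erasure Capacity by Peeling on Subexponential Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
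Consider binary linear codes of length $n$ and rate tending to $1-p$, $0<p<1$, that achieve the capacity of the erasure channel under iterative (peeling) decoding on Tanner graphs of size $2^{o(n)}$. Arbitrary redundant checks and state variables are allowed. We prove that, for every fixed $0<\beta\le p/2$, such codes have at least $2^{n(h_2(\beta)-p h_2(\beta/p))-o(n)}$ codewords of weight $(\beta+o(1))n$. The slope of this exponent at $\beta=0$ is $\log_2(1/p)$, and Tornado codes show that it is best possible. Together with an upper bound of Samorodnitsky, this determines the exponent of every such sequence to within $0.53\beta$. Away from capacity, we show that the upper slope is at least $\log_2(1/p)$ whenever peeling on such graphs reaches the maximum-likelihood threshold $p$. We apply this to the stopping redundancy hierarchy.
\end{abstract}

\section{Introduction}

On the binary erasure channel (BEC), an iterative decoder halts when the positions that are still erased form a \emph{stopping set}, that is, when no parity check meets them exactly once~\cite{di2002}. Redundant checks destroy stopping sets. Schwartz and Vardy~\cite{sv} asked how many of them are needed, and general upper bounds were given by Han, Siegel and Vardy~\cite{hsv} and by Yakimenka and Skachek~\cite{ys}. In~\cite{ysbk}, the bounds were extended to the point where iterative decoding coincides with maximum-likelihood (ML) decoding. At that point they are exponential in the length, for codes of fixed rate.

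Some codes, however, reach capacity on small graphs. Examples are Tornado codes~\cite{lmss}, repeat-accumulate codes~\cite{psu}, polar codes~\cite{arikan} and spatially coupled codes~\cite{kru}. We ask what this ability implies about the code itself, whichever graph is used.

\begin{define}
A \emph{Tanner matrix} of a binary linear code $\code$ of length $n$ is a binary matrix $H$ whose null space, projected on the first $n$ coordinates, equals $\code$. Any further columns are \emph{state variables}. The \emph{size} $|H|$ is the number of ones in $H$.
\end{define}

The rows of $H$ may be dependent and of any weight. The \emph{peeling decoder} treats the state variables as erased, and repeatedly recovers a variable that is the only erased one in some row. Throughout, $0<p<1$ is fixed.

\begin{define}
A sequence of binary linear codes $\code_n$ of length $n\to\infty$ is \emph{$p$-peelable} if it has Tanner matrices of size $2^{o(n)}$ such that, for every fixed $x<p$, peeling on BEC$(x)$ leaves $o(n)$ of the first $n$ positions erased on average.
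\end{define}

Let $A_w$ be the number of codewords of weight $w$ in $\code_n$. Logarithms are binary, and $h_2$ is the binary entropy function. The lower \emph{spectral exponent} of the sequence is
\[
\glo(\beta)\triangleq\lim_{\eta\downarrow0}\,\liminf_{n\to\infty}\frac1n\log\sum_{|w-\beta n|\le\eta n}A_w \; ,
\]
and the upper exponent $\gup(\beta)$ is defined with $\limsup$.

For a low-density parity-check (LDPC) ensemble with degree distributions $(\lambda,\rho)$, Di, Richardson and Urbanke~\cite{dru} showed that the exponent of the average spectrum has slope $\log(\lambda'(0)\rho'(1))$ at zero. The classical capacity-achieving ensembles meet the stability condition $\lambda'(0)\rho'(1)\le1/p$ with equality in the limit~\cite{shok}, so this slope tends to $\log(1/p)$. Equality was long believed to be necessary. Kudekar and Urbanke~\cite{ku}, following work of Mergen, show that it is not: their ensembles have $\lambda'(0)=0$ and linear minimum distance at each fixed gap to capacity. It is thus natural to hope that the abundance of light codewords can be designed away.

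Earlier converses for redundant checks rely on the dual code. Stopping redundancy is exponential if both the code and its dual are asymptotically good~\cite[Cor.~6]{sv}. For random regular LDPC codes, checks of weight up to a small multiple of $\log n$ do not improve the threshold~\cite{zhu}.

In this work, we make no assumption on the dual code or on the shape of the graph. We show that every $p$-peelable sequence of rate tending to $1-p$ satisfies
\begin{equation}
\glo(\beta)\ge L_p(\beta)\triangleq h_2(\beta)-p\,h_2(\beta/p) \; ,\quad 0<\beta\le p/2 \; .
\label{eq:main}
\end{equation}
Here $L_p(\beta)\ge\beta\log(1/p)$, and the ratio of the two sides tends to one as $\beta\to0$. Tornado codes attain this slope. So, although the stability condition need not be tight, the spectrum that it predicts is unavoidable once the gap to capacity vanishes. In contrast, a random linear code achieves capacity under ML decoding and has no nonzero words of relative weight below the Gilbert--Varshamov distance.

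\section{General Theorem}
\label{sec:general}

Let $\code$ be a binary linear $[n,k,d]$ code, and let $[n]\triangleq\{1,\dotsc,n\}$. For $E\subseteq[n]$, let $\code(E)$ be the subcode of words supported in $E$. The support of a set of words is the union of their supports. If $E$ is the erasure pattern of BEC$(x)$, then
\[
D(x)\triangleq\tfrac1n\,\EE\dim\code(E)
\]
is the normalized entropy of the codeword given the channel output. By the area theorem~\cite[Ch.~3]{mct}, $D$ is convex, $0\le D'\le1$, and
\begin{equation}
\EE\,|\supp\code(E)|=n\,x\,D'(x) \; .
\label{eq:area}
\end{equation}
We write $D_n$ for the function $D$ of $\code_n$.

Let $G$ be a generator matrix of $\code$, with columns $\cw g_1,\dotsc,\cw g_n\in\ff_2^k$. Below, $V$ always denotes a subset of $\ff_2^k$ that contains $\cw 0$. For $X\subseteq\ff_2^k$, let $\cl_V(X)$ be the smallest set that contains $X\cup\{\cw 0\}$, and contains the sum of two of its elements whenever that sum lies in $V$. We say that $V$ \emph{decodes} $K\subseteq[n]$ if $\cl_V(\{\cw g_i:i\in K\})$ contains every column of $G$. In that case the columns indexed by $K$ span $\ff_2^k$.

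\begin{lemma}
\label{lm:closure}
(a) For every Tanner matrix $H$ of $\code$ there is a set $V$, $|V|\le2|H|+1$, that decodes every $K$ from which peeling recovers all $n$ positions.

(b) Let $\pi$ be the quotient map of $\ff_2^k$ by the span of $\{\cw g_i:i\in K_0\}$, so that the vectors $\pi(\cw g_j)$ are the columns of a generator matrix of $\code([n]\setminus K_0)$. If $V$ decodes $K_0\cup K$ in $\code$, then $\pi(V)$ decodes $K$ in this subcode.
\end{lemma}
\begin{IEEEproof}
(a) Fix a linear map that extends each codeword to a vector in the null space of $H$. Every state variable then becomes a linear function of the message, so it also has a vector $\cw g_j\in\ff_2^k$. For a row with support $j_1,\dotsc,j_w$, put $\cw s_i=\cw g_{j_1}+\dots+\cw g_{j_i}$, so that $\cw s_0=\cw s_w=\cw 0$. Let $V$ consist of $\cw 0$ and all $\cw g_{j_i}$ and $\cw s_i$, over all rows. Suppose that the closure contains the vectors of all variables in a row except $j_i$. Then it contains $\cw s_1,\dotsc,\cw s_{i-1}$ and $\cw s_{w-1},\dotsc,\cw s_i$, and hence $\cw g_{j_i}=\cw s_{i-1}+\cw s_i$.

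(b) By induction, $\pi(\cl_V(X))\subseteq\cl_{\pi(V)}(\pi(X))$.
\end{IEEEproof}

We call a sequence of binary vectors an \emph{$a$-chain} if each vector has at most $a$ ones outside the support of its predecessors.

\begin{lemma}
\label{lm:chain}
If an $a$-chain has support of size at least $2w\ge0$, then some linear combination of its vectors has weight in $[w-a,w+a]$.
\end{lemma}
\begin{IEEEproof}
Let $B_i$ be the set of new positions of the $i$-th vector. Keep the first $t$ vectors, where $|B_1|+\dots+|B_t|$ is within $a$ of $2w$. Choose their coefficients in the order $t,t-1,\dotsc,1$. The entries on $B_i$ depend only on the coefficients $i,\dotsc,t$, and the $i$-th coefficient flips all of them. We can therefore keep the number of ones minus the number of zeros on $B_i\cup\dots\cup B_t$ in $[-a,a]$ at every step. The final weight is within $a$ of $w$.
\end{IEEEproof}

The next lemma turns a decoder into a light codeword. Its first step selects intermediate nodes of a derivation, as in lower bounds for resolution~\cite{bsw}. Its second step uses a standard moment estimate for small-bias distributions (cf.~\cite{nn}).

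\begin{lemma}
\label{lm:light}
For every $0<\eta<1$ there is $\eps>0$ with the following property. Let $\code$ be a binary linear $[n,k,d]$ code, and let $V$ decode a uniformly random $N$-subset of $[n]$ with probability at least $1/2$. If $N-k\le\eps N$ and $\log(|V|+n)\le\eps N$, then $d\le\eta n$.
\end{lemma}
\begin{IEEEproof}
Fix $0<b<1/8$ with $32b(1+2\ln(1/b))\le\eta$, and let $\eps$ be sufficiently small in terms of $b$. The hypothesis gives $N\ge1/\eps$, so $N$ is as large as we need. Put
\[
q=\lfloor b^2N/e\rfloor \; ,\qquad m=\lfloor q/(8b)\rfloor \; .
\]
Then $q\ge b^2N/3$ and $q/(16b)\le m\le bN$. Suppose that $d>\eta n$. By the Singleton bound, $N+m\le n-d+1+(\eps+b)n\le n$.

By Hoeffding's inequality and the union bound, there is a list $\Xi$ of $8n$ vectors in $\ff_2^n$ on which every nonzero linear form equals one at least a quarter of the time. Let $V'$ consist of $V$ and all partial sums $\sum_{j\le i}\xi_j\cw g_j$, where $\xi\in\Xi$ and $i\in[n]$. Let $W$ be the set of sums of $\lfloor4/b\rfloor$ elements of $V'$. Since $|V'|\le|V|+8n^2\le(|V|+n)^5$, we have $\log|W|\le20\eps N/b$. Call $\cw z\in\ff_2^n$ \emph{tilted} if
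\[
G\cw z\in W\quad\text{and}\quad(1-3b)N/2\le\wt(\cw z)\le(1-b)N/2 \; .
\]

\textit{Step 1: every decoded $N$-set $K$ supports a tilted vector.}
Let $\mathcal Z$ be the smallest set that contains $\cw 0$ and the unit vectors $\cw e_i$, $i\in K$, and contains the sum $\cw z$ of two of its elements whenever $G\cw z\in V'$. All its members are supported in $K$. Since $K$ is decoded, for each $j\in[n]$ there is $\cw z_j\in\mathcal Z$ with $G\cw z_j=\cw g_j$. For $j\in K$ take $\cw z_j=\cw e_j$.

By the choice of $V'$, the vector $\sum_j\xi_j\cw z_j$ lies in $\mathcal Z$ for every $\xi\in\Xi$. Each of its coordinates in $K$ is a nonzero linear form in $\xi$. By averaging, for every $Z\subseteq K$ some member of $\mathcal Z$ has at least $|Z|/4$ ones in $Z$.

Let $|Z|\ge bN$. Generate $\mathcal Z$ one vector at a time, and take the first vector with at least $bN/4>1$ ones in $Z$. It is the sum of two earlier vectors. Hence it has fewer than $bN/2$ ones in $Z$, and its image under $G$ lies in $V'$. Starting from $Z=K$, choose such a vector, remove its support from $Z$, and repeat until $|Z|<bN$. We obtain a $(bN/2)$-chain of at most $4/b$ vectors, with support of size greater than $(1-b)N$. Lemma~\ref{lm:chain} with $w=(1-2b)N/2$ gives a tilted vector.

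\textit{Step 2: a slightly larger set supports few tilted vectors.}
Fix an $N$-set $K'$ whose columns span $\ff_2^k$. Let $J$ be a uniformly random $m$-subset of $[n]\setminus K'$, and let $X$ be the number of tilted vectors supported in $K'\cup J$. We claim that
\begin{equation}
\EE X\le2\,|W|\,2^{N-k+m}e^{-q} \; .
\label{eq:count}
\end{equation}

For $\cw z$ supported in $K'$, put
\[
f(\cw z)=\Big(1-\frac{2\wt(\cw z)}N\Big)^{2q}=\sum_{\cw a\in\ff_2^{K'}}\hat f(\cw a)(-1)^{\cw a\cdot\cw z} \; .
\]
Here $\hat f$ is the distribution of a sum of $2q$ independent uniform unit vectors of $\ff_2^{K'}$. Thus $\hat f$ vanishes on weights above $2q$, and $\hat f(\cw 0)\le(2q-1)!!/N^q\le(q/N)^q$.

Fix $\cw v\in W$, and let $\cw u=\cw v+\sum_{j\in J}y_j\cw g_j$, where the $y_j$ are independent uniform bits. Fourier inversion gives
\begin{multline*}
\sum_{\supp\cw z\subseteq K'}f(\cw z)\,\prob\{\cw u=G\cw z\}\\
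=2^{N-k}\sum_{\cw c\in\ff_2^k}\hat f\big((\cw cG)_{K'}\big)\,\EE(-1)^{\cw c\cdot\cw u} \; .
\end{multline*}
The absolute value of the last expectation is the probability that $J$ misses the support of the codeword $\cw cG$. If $\cw c\ne\cw 0$ contributes to the sum, this codeword has at least $d-2q\ge\eta n/2$ ones outside $K'$, so the probability is at most $e^{-\eta m/2}$. The map $\cw c\mapsto(\cw cG)_{K'}$ is injective. The whole expression is therefore at most
\[
2^{N-k}\big((q/N)^q+e^{-\eta m/2}\big)\le2^{N-k}\cdot2\,b^{2q}e^{-q} \; ,
\]
by the choice of $q$, $m$ and $b$. The part of a tilted vector inside $K'$ has weight at most $(1-b)N/2$, so its value of $f$ is at least $b^{2q}$. Summing over the $2^m$ patterns on $J$ and over $\cw v\in W$ proves~(\ref{eq:count}).

\textit{Step 3: comparison.}
Choose a uniformly random $(N+m)$-set $\Omega\subseteq[n]$, and two independent uniformly random $N$-subsets $K,K'$ of $\Omega$. By the Cauchy--Schwarz inequality, both are decoded with probability at least $1/4$. Given $\Omega$ and $K'$, a tilted vector supported in $\Omega$ is supported in $K$ with probability at most
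\[
\Big(1-\frac{(1-3b)N}{2(N+m)}\Big)^m\le2^{-m}(1+4b)^m\le2^{-m}e^{q/2} \; .
\]
Steps 1 and 2 now give
\[
\tfrac14\le2\,|W|\,2^{N-k}e^{-q/2}\le2\cdot2^{21\eps N/b}e^{-b^2N/6} \; .
\]
This is false for sufficiently small $\eps$.
\end{IEEEproof}

One light codeword says nothing about the spectral exponent. We next apply Lemma~\ref{lm:light} repeatedly to obtain a chain of codewords, and hence codewords of nearly any prescribed weight.

\begin{lemma}
\label{lm:fine}
For every $0<\eta<1$ there is $\eps>0$ with the following property. Let $\cB$ be a binary linear code of length $n$ with support $S$. Let $K$ contain each position of $S$ independently with probability $\theta$. Suppose that $\log(|V|+n)\le\eps\theta n$ and that, with probability at least $7/8$,
\begin{equation}
V\text{ decodes }K\quad\text{and}\quad|K|\le\dim\cB+\eps\theta n \; .
\label{eq:tight}
\end{equation}
Then $\cB$ contains an $\eta n$-chain with support of size at least $|S|-\eta n$.
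\end{lemma}
\begin{IEEEproof}
Let $\eps_0\le1/16$ be given by Lemma~\ref{lm:light}, and put $\eps=\eta\eps_0/2$. Let $U$ be the support of the chain built so far, and let $T=S\setminus U$. If $|T|\ge\eta n$, it suffices to find a word of $\cB$ with at least one and at most $\eta n$ ones in $T$.

We have $\theta n\ge1/\eps$. By Chebyshev's inequality, $|K\cap T|\ge\theta\eta n/2$ with probability at least $1-4\eps/\eta\ge7/8$. Hence we can fix a value $K_U$ of $K\cap U$ and a value $N\ge\theta\eta n/2$ of $|K\cap T|$ such that~(\ref{eq:tight}) has conditional probability at least $3/4$. Under this conditioning, $K\cap T$ is a uniformly random $N$-subset of $T$.

Let $\cB'$ be the subcode of $\cB$ that vanishes on $K_U$. Since $\eps\theta n\le\eps_0N$, condition~(\ref{eq:tight}) gives
\[
\dim\cB'\ge\dim\cB-|K_U|\ge N-\eps_0N \; .
\]
By Lemma~\ref{lm:closure}(b), an image of $V$ decodes $K\cap T$ in $\cB'$ with probability at least $3/4$. In particular, restriction to $T$ is injective on $\cB'$. Lemma~\ref{lm:light}, applied to the restricted code, gives the required word.
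\end{IEEEproof}

We can now prove the main result. The parameter $s$ below is a lower bound on the jump of the limiting derivative of $D_n$ at $p$.

\begin{theorem}
\label{thm:general}
Let $(\code_n)$ be $p$-peelable. Assume that, for some $0<s\le1$,
\begin{equation}
\liminf_{n\to\infty}D_n(x)\ge s(x-p)\quad\text{for all }p<x<1 \; .
\label{eq:jump}
\end{equation}
Then $\glo(\beta)\ge L_p(\beta)$ for every $0<\beta\le sp/2$.
\end{theorem}
\begin{IEEEproof}
We show that an erasure pattern of density slightly above $p$ contains a codeword of weight about $\beta n$ with probability bounded away from zero. We then count the codewords needed for this.

\textit{Step 1: reduction to block decoding.}
There are $x_n\uparrow p$ and $\alpha_n\to0$ such that peeling on BEC$(x_n)$ leaves at most $\alpha_nn$ positions erased, with probability $1-o(1)$. For every $\eps'>0$ there are matrices with $n$ columns, at most $\eps'n$ rows, and stopping distance linear in $n$~\cite{ovz}. So we can append $o(n)$ checks on the first $n$ positions that have no nonempty stopping set of size at most $\alpha_nn$. This replaces $\code_n$ by a subcode, and changes $D_n$ by $o(1)$. We may therefore assume that, for each fixed $x<p$, peeling recovers all $n$ positions with probability $1-o(1)$.

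Let $V$ be given by Lemma~\ref{lm:closure}(a), so that $\log(|V|+n)=o(n)$. Note also that $D_n(x)\to0$ for $x<p$, and hence $D_n(p)\to0$.

\textit{Step 2: choice of two erasure probabilities.}
Fix $0<\eta<\min\{\beta,1-p\}/2$. Let $\eps<1$ be given by Lemma~\ref{lm:fine}, and put $\zeta=\eps\eta/128$. The function $D_n'$ is nondecreasing and takes values in $[0,1]$. Therefore, for each $n$, the fixed finite set $\{\eta\zeta^i:0\le i<\lceil1/\zeta\rceil\}$ contains a number $\tau$ with
\[
D_n'(p+\tau)-D_n'(p+\zeta\tau)\le\zeta \; .
\]
Put $x_1=p+\tau$, $x_0=p-\zeta\tau$ and $\theta=(x_1-x_0)/x_1\ge\tau$. Let $E_1$ be the erasure pattern of BEC$(x_1)$, and let $K$ contain each position of $E_1$ independently with probability $\theta$. Then $E_0=E_1\setminus K$ is the erasure pattern of BEC$(x_0)$.

Put $\cB=\code_n(E_1)$ and $S=\supp\cB$. Each position of $K\cap S$ lowers the dimension by at most one, so
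\[
\nu\triangleq|K\cap S|-\dim\cB+\dim\code_n(E_0)\ge0 \; .
\]
By~(\ref{eq:area}), and by splitting the integral at $p+\zeta\tau$,
\[
\EE\nu=n\int_{x_0}^{x_1}\big(D_n'(x_1)-D_n'(x)\big)\,dx\le3\zeta\tau n \; .
\]

Call the outcome bad if $\nu>\eps\theta n$ or if peeling fails on $E_0$. For large $n$, this has probability at most $4\zeta/\eps=\eta/32$. Hence, with probability at least $1-\eta/4$ over $E_1$, the conditional probability of a bad outcome is at most $1/8$.

If the outcome is not bad, then $\code_n(E_0)=\{\cw 0\}$, and so $|K\cap S|\le\dim\cB+\eps\theta n$. Moreover, by Lemma~\ref{lm:closure}(b), an image of $V$ that depends only on $E_1$ decodes $K$ in $\cB$. It also decodes $K\cap S$, because the columns of $\cB$ outside $S$ are zero. Thus Lemma~\ref{lm:fine} applies to $\cB$ with probability at least $1-\eta/4$.

\textit{Step 3: counting.}
By~(\ref{eq:area}), convexity and~(\ref{eq:jump}),
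\[
\EE|S|\ge np\,\frac{D_n(p+\tau)-D_n(p)}{\tau}\ge(sp-o(1))n \; .
\]
Since $|S|\le n$, we have $|S|\ge(sp-\eta)n$ with probability at least $\eta-o(1)$. Also, $|E_1|\le e_1\triangleq\lfloor(p+2\eta)n\rfloor$ with probability $1-o(1)$. So, for large $n$ and with probability at least $\eta/2$, the set $E_1$ has size at most $e_1$ and carries an $\eta n$-chain of codewords with support of size at least $(sp-2\eta)n$. By Lemma~\ref{lm:chain} with $w=(\beta-\eta)n$, it then supports a codeword of weight between $w_0\triangleq\lceil(\beta-2\eta)n\rceil$ and $\beta n$.

Given its size, $E_1$ is uniformly distributed. If that size is at most $e_1$, a fixed word of weight at least $w_0$ is supported in $E_1$ with probability at most $\binom{e_1}{w_0}/\binom n{w_0}$. Therefore
\[
\sum_{w_0\le w\le\beta n}A_w\ge\frac\eta2\binom n{w_0}\Big/\binom{e_1}{w_0} \; .
\]
The exponent of the right-hand side tends to $L_p(\beta)$ as $\eta\to0$.
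\end{IEEEproof}

\section{Important Special Cases}

The main case of Theorem~\ref{thm:general} is that of capacity-achieving codes. For them there is also an upper bound. Samorodnitsky~\cite{sam} (see also~\cite{hss}) proved that every binary linear code satisfies
\begin{equation}
\log\sum_wA_w(2^x-1)^w\le nD(x) \; ,\quad0\le x\le1 \; .
\label{eq:sam}
\end{equation}

\begin{cor}
\label{cor:capacity}
If $(\code_n)$ is $p$-peelable and its rate tends to $1-p$, then for $0<\beta\le p/2$,
\[
\beta\log\frac1p\le L_p(\beta)\le\glo(\beta)\le\gup(\beta)\le\beta\log\frac1{2^p-1} \; .
\]
The two ends differ by less than $0.53\beta$.
\end{cor}
\begin{IEEEproof}
Since $\dim\code(E)\ge|E|-(n-k)$, condition~(\ref{eq:jump}) holds with $s=1$. The first inequality follows from $\binom nw/\binom{\lfloor pn\rfloor}w\ge p^{-w}$. The last one follows from~(\ref{eq:sam}) and $D_n(p)\to0$. Finally, $p/(2^p-1)\le1/\ln2<2^{0.53}$.
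\end{IEEEproof}

The upper bound is attained. Take a direct sum of copies of a typical random code of length $\ell\approx\log n$ and rate $1-p$, and use all dual codewords of each copy as checks. This sequence is $p$-peelable. Each copy has $2^{\ell(h_2(\omega)-p-o(1))}$ words of relative weight about $\omega=1-2^{-p}\ge p/2$. Placing such words in a fraction $\beta/\omega$ of the copies gives the exponent $\beta(h_2(\omega)-p)/\omega=\beta\log(1/(2^p-1))$.

Next, we show that the slope of the lower bound is attained, by the usual first-moment calculation for the Tornado ensemble of~\cite{lmss}. Define
\begin{align*}
\Lambda(y)&\triangleq\sum_{i\ge2}\frac{y^i}{i(i-1)}=y+(1-y)\ln(1-y) \; ,\\
U_p(\beta)&\triangleq h_2(\beta)-p+\max_{0<y\le1}\Big\{\beta\log\Lambda(y)+p\,h_2\Big(\frac{1-y}2\Big)\Big\} .
\end{align*}

\begin{theorem}
\label{thm:sharp}
There is a $p$-peelable sequence of rate tending to $1-p$ with $A_w\le2^{nU_p(w/n)+o(n)}$, uniformly in $w\ge1$. For $0<\beta\le p/2$,
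\begin{equation}
U_p(\beta)\le L_p(\beta)+4\beta\sqrt{\beta/p} \; .
\label{eq:close}
\end{equation}
Consequently, the minimum of $\liminf_{\beta\downarrow0}\glo(\beta)/\beta$ over all $p$-peelable sequences of rate tending to $1-p$ is exactly $\log(1/p)$.
\end{theorem}
\begin{IEEEproof}
Fix $M\ge3$, and put $\Lambda_M(y)=\frac M{M-1}\sum_{i=2}^M\frac{y^i}{i(i-1)}$, so that $\Lambda_M(1)=1$. Let $H$ have $r=\lceil pn\rceil$ rows and $n$ independent columns. Each column is a sum of independent uniform unit vectors, whose number has generating function $\Lambda_M$.

On BEC$(x)$, density evolution~\cite{lmss,mct} updates the erasure probability of a check message by $y\mapsto1-\exp(-x\Lambda_M'(y)/p)$. We have $\Lambda_M'(y)\le-\frac M{M-1}\ln(1-y)$. For $x=p(1-2/M)$ the update is therefore smaller than $y$ on $(0,1]$, and peeling leaves $o(n)$ erasures on average. Moreover,
\[
\EE A_w=\binom nw2^{-r}\sum_{j=0}^r\binom rj\Lambda_M(1-2j/r)^w \; ,
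\]
and $|\Lambda_M(y)|\le\frac M{M-1}\Lambda(|y|)$. By Markov's inequality, for large $n$ some $H$ leaves at most $n/M$ erasures on average and has $A_w\le n^2\,\EE A_w$ for all $w\ge1$. Letting $M$ grow slowly with $n$ gives a $p$-peelable sequence with the stated spectrum. Its rate is at least $1-r/n$, and at most $1-p+o(1)$ because $D_n(p)\to0$.

To prove~(\ref{eq:close}), put $a=\beta/p\le1/2$ and $z=y^2/2$. We use $\Lambda(y)\le z(1+y)$, $h_2(a)\ln2\le a\ln(e/a)$ and $(1-h_2(\frac{1-y}2))\ln2\ge z$. They give
\[
\frac{\ln2}p\big(U_p(\beta)-L_p(\beta)\big)\le\sup_{y>0}\Big\{a\ln\frac{ez}a+ay-z\Big\} \; .
\]
Since $ay\le\sqrt a\,z+a^{3/2}/2$, the supremum is at most $-a\ln(1-\sqrt a)+a^{3/2}/2\le\frac52a^{3/2}$. This proves~(\ref{eq:close}). The last claim follows from Corollary~\ref{cor:capacity}.
\end{IEEEproof}

A standard way to remove light codewords is to add a high-rate outer code, that is, to pass to a subcode. For small distances, the two theorems determine the least possible cost to within a factor of about two.

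\begin{cor}
Let $0<\delta\le p/2$, and let $(\code_n)$ be $p$-peelable with rate tending to $1-p$. Every subcode of $\code_n$ with minimum distance at least $\delta n$ has codimension at least $\frac12\delta n\log(1/p)-o(n)$. For the codes of Theorem~\ref{thm:sharp}, codimension $(L_p(\delta)+4\delta\sqrt{\delta/p})n+o(n)$ suffices.
\end{cor}
\begin{IEEEproof}
Codewords of weight less than $\delta n/2$ lie in distinct cosets of the subcode, so the first claim follows from Corollary~\ref{cor:capacity}. For the second, the right-hand side of~(\ref{eq:close}) increases with $\beta$. Add uniformly random checks, and apply the union bound to the nonzero words of weight at most $\delta n$.
\end{IEEEproof}

Between the critical rate and capacity, random linear codes attain the sphere-packing exponent under ML decoding. Peeling on subexponential graphs cannot do so.

\begin{cor}
Let $0<x<p$. Consider binary linear codes of rate tending to $1-p$, with Tanner matrices of size $2^{o(n)}$. If $P_n$ is the block failure probability of peeling on BEC$(x)$, then
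\[
\limsup_{n\to\infty}\frac{-\log P_n}n<p\log\frac px+(1-p)\log\frac{1-p}{1-x} \; .
\]
\end{cor}
\begin{IEEEproof}
Suppose that a subsequence attains at least this exponent. For $x<x'<p$, the probability of $x'n$ or more erasures has a strictly smaller exponent. Failure is monotone in the erasure pattern, so peeling corrects $\lceil x'n\rceil$ random erasures with probability $1-o(1)$. The subsequence is thus $p$-peelable. By Corollary~\ref{cor:capacity}, it has $d=o(n)$. Then $P_n\ge x^d=2^{-o(n)}$, a contradiction.
\end{IEEEproof}

\section{Stopping Redundancy Hierarchy}

A code need not achieve capacity even under ML decoding. One can still ask whether redundant checks bring peeling up to the ML threshold. The same slope gives a necessary condition.

\begin{theorem}
\label{thm:ml}
Let $(\code_n)$ be $p$-peelable, and assume that $p$ is its ML threshold, in the sense that $\liminf_nD_n(x)>0$ for all $x>p$. Then
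\begin{equation}
\limsup_{\beta\downarrow0}\frac{\gup(\beta)}\beta\ge\log\frac1p \; .
\label{eq:slope}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Pass to a subsequence on which $D_n$ converges uniformly to a convex function $D_*$, and let $D_*'$ denote its right derivative. We have $D_*(p)=0$. If $s=D_*'(p)>0$, then~(\ref{eq:jump}) holds, and Theorem~\ref{thm:general} gives the claim.

Suppose that $D_*'(p)=0$. Fix $x>p$, and let $E$ be the erasure pattern of BEC$(x)$. By the bounded differences inequality, $\dim\code_n(E)\ge nD_*(x)/2$ with probability $1-o(1)$. By~(\ref{eq:area}) and Markov's inequality, the support of $\code_n(E)$ has size at most $3D_*'(x)n$ with probability at least $2/3-o(1)$.

A linear code always has a word that covers at least half of its support. Hence, with probability at least $1/2$, the set $E$ supports a codeword of weight between $nD_*(x)/4$ and $3D_*'(x)n$. For some $w$ in this range, $A_wx^w\ge1/(2n)$. It follows that $\gup(\beta)\ge\beta\log(1/x)$ for some $0<\beta\le3D_*'(x)$. Now let $x\downarrow p$, so that $D_*'(x)\to0$.
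\end{IEEEproof}

Following~\cite{ysbk}, call a nonempty stopping set \emph{coverable} if it supports no nonzero codeword. Let $\rho_l(\code)$ be the least number of rows in a parity-check matrix of $\code$ with no coverable stopping set of size less than $l$. For $l\le d$, this is the $l$-th stopping redundancy studied in~\cite{ys}.

\begin{cor}
\label{cor:hierarchy}
Let $(\code_n)$ be binary linear codes whose ML block failure probability on BEC$(x)$ tends to zero for all $x<p$, and let $\liminf_nD_n(x)>0$ for all $x>p$. If~(\ref{eq:slope}) fails, then there is $\eps>0$ such that, for all large $n$,
\[
\rho_{\lfloor(p-\eps)n\rfloor}(\code_n)\ge2^{\eps n} \; .
\]
\end{cor}
\begin{IEEEproof}
Otherwise, a subsequence has parity-check matrices with $2^{o(n)}$ rows and no coverable stopping sets of size less than $(p-o(1))n$. With these matrices, peeling corrects every ML-correctable pattern below that size. The subsequence is therefore $p$-peelable, contrary to Theorem~\ref{thm:ml}.
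\end{IEEEproof}

Corollary~\ref{cor:hierarchy} does not require linear minimum distance. It allows exponentially many codewords of every small linear weight, provided that their exponent has slope below $\log(1/p)$.

\section{Numerical Comparison}

Table~\ref{tbl:spectrum} evaluates the bounds for rate $1/2$. The exponent of every $\frac12$-peelable sequence of this rate lies between the columns $L_{1/2}$ and~(\ref{eq:sam}). The codes of Theorem~\ref{thm:sharp} lie between $L_{1/2}$ and $U_{1/2}$. The second column gives the exponent $h_2(\beta)-1/2$ of a typical random linear code, and a dash means that such a code has no words of that weight.

\begin{table}[ht]
\caption{Spectral exponents at rate $1/2$}
\label{tbl:spectrum}
\centering
\begin{tabular}{ccccc}
\hline\hline
$\beta$ & Random code & $L_{1/2}$ (Thm \ref{thm:general}) & $U_{1/2}$ (Thm \ref{thm:sharp}) & Bound (\ref{eq:sam})\\
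\hline
0.01 & --- & 0.010 & 0.011 & 0.013\\
0.05 & --- & 0.052 & 0.058 & 0.064\\
0.10 & --- & 0.108 & 0.121 & 0.127\\
0.15 & 0.110 & 0.169 & 0.186 & 0.191\\
0.20 & 0.222 & 0.236 & 0.250 & 0.254\\
0.25 & 0.311 & 0.311 & 0.315 & 0.318\\
\hline\hline
\end{tabular}
\end{table}

We have shown that~(\ref{eq:main}) is sharp only to first order as $\beta\to0$. For fixed $\beta$, the least possible exponent lies between $L_p(\beta)$ and $U_p(\beta)$, and its exact value remains open.

\end{document}
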